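# Stealthy Data Transformations against Informativity for Strong Observability: Exact Feasibility and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an adversary who multiplies each input, state and output data matrix by an invertible matrix in order to destroy informativity for strong observability. Takaki, Cetinkaya and Ishii gave a sufficient condition for such an attack and a lower bound on its size. Their attacks are stealthy, in the sense that they leave the data unchanged on the weakly unobservable coefficient space. For arbitrary data and noise matrices, we give a necessary and sufficient randomized test for injecting a prescribed real eigenpair by a stealthy attack that keeps the model set nonempty. For rational informative data, the existence of a successful stealthy attack is decidable in polynomial time. Its infimal Frobenius norm is computable in polynomial time if the data are persistently exciting or the system has no feedthrough. Without these hypotheses, the computation is NP-hard. For systems without feedthrough and with independent process and measurement noise, the polynomial-time results extend to attacks that are not stealthy. If moreover the state data have full row rank, feasibility has a closed-form criterion.

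## I. Introduction

In data-driven control, a property of an unknown system is certified by checking it on every model that explains the measurements. Data that allow this are called informative [1]. For strong observability, Eising and Trentelman [2] characterized informativity of noisy data through an invariant subspace of coefficient vectors.

Such certificates are exposed to tampering. Poisoning has been studied for controller synthesis [3], [4] and predictive control [5], and the transformations that preserve a residual-based anomaly score are characterized in [6]. For known models, the smallest perturbations that destroy observability or related properties are the subject of [7]–[10].

The closest work is that of Takaki, Cetinkaya and Ishii [11]. Their Theorem 1 plants a weakly unobservable eigenpair by four invertible rank-one updates, one for each data matrix. It leaves three questions open.

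- Its hypothesis is only sufficient, and it fails for all informative, persistently exciting data (Section II-B).
- It gives a malicious model only if the attacked model set is nonempty. That set can be empty (Section V), which exposes the attack.
- The minimum norm problem is not solved. Theorem 2 of [11] is a lower bound for a restricted family of attacks on noise-free data.

We address these questions in three steps. First, we replace the sufficient condition by a necessary and sufficient test for stealthy injection, which always yields a nonempty model set (Theorem 1). Theorem 2 gives a closed-form criterion over all attacks when there is no feedthrough, the noises are independent and the state data have full row rank. Second, we determine the infimal norm of a successful stealthy attack, and compute it in polynomial time for rational data, under persistency of excitation or without feedthrough (Theorem 3). All four data matrices may be altered, and complex modes are included. Third, we show that the problem is NP-hard once these hypotheses are dropped (Theorem 4).

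Section II states the problem. Section III treats attack design and Section IV minimum norm attacks. Section V gives examples, and Section VI concludes.

## II. Problem formulation

### A. Preliminaries

We write $\operatorname{row}Z=\operatorname{im}Z^\top$. The symbol $Z^\dagger$ denotes the pseudoinverse, $Z^{-1}\mathcal S$ the preimage of a subspace, and $\Pi_{\mathcal S}$ the orthogonal projector onto it. The space of matrices with columns in $\mathcal C$ and rows in $\mathcal R$ is $\mathcal M(\mathcal C,\mathcal R)$.

As in [2], [11], the system is
$$x_{k+1}=A_{\rm true}x_k+Bu_k+Ew_k,\qquad y_k=Cx_k+Du_k+Fw_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Only $A_{\rm true}$ and the noise $w$ are unknown. The matrices $X_-,U_-,Y_-$ collect the samples at times $0,\dots,T-1$, and $X_+$ collects the states at times $1,\dots,T$. We stack $X_-,X_+,U_-,Y_-$ into $\mathcal D\in\mathbb R^{d\times T}$, where $d=2n+m+p$. The letter $Z$ ranges over these four blocks, and a subscript $Z$ selects the corresponding rows. The data are *persistently exciting* (PE) if $[X_-^\top\ U_-^\top]^\top$ has full row rank.

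Choose $M,N$ with $\ker[M\ N]=\operatorname{im}[E^\top\ F^\top]^\top$. Define the linear map $R_0$ and the model set by
$$R_0\mathcal D=M(X_+-BU_-)+N(Y_--CX_--DU_-),$$
$$\Sigma(\mathcal D)=\{A:\ R_0\mathcal D=MAX_-\}.$$
We call $\mathcal D$ *consistent* if $\Sigma(\mathcal D)\ne\emptyset$. Data produced by the system are consistent.

A model is strongly observable if, without noise, a zero output forces a zero initial state, whatever the input. The data are *informative* if all models in $\Sigma(\mathcal D)$ are strongly observable. The weakly unobservable coefficient space $\mathcal J^*(\mathcal D)$ is the largest subspace $\mathcal J\subseteq\mathbb R^T$ with
$$\begin{bmatrix}R_0\mathcal D\\ CX_-\end{bmatrix}\mathcal J\subseteq MX_-\mathcal J\times\{0\}+\operatorname{im}\begin{bmatrix}MB\\ D\end{bmatrix}.\tag{1}$$

**Lemma 1** ([2, Section V]). *Consistent data are informative if and only if $C^{-1}\operatorname{im}D\subseteq\operatorname{im}X_-$ and $\mathcal J^*(\mathcal D)\subseteq\ker X_-$.*

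A *mode* of $\mathcal D$ is a pair $(V,\Lambda)\in\mathbb R^{T\times2}\times\mathbb R^{2\times2}$ such that $X_-V\ne0$ and, for some $W$,
$$R_0\mathcal DV+MBW=MX_-V\Lambda,\qquad CX_-V+DW=0.\tag{2}$$
A one-column solution $(v,\lambda)$, padded with zeros, is called a *real mode*.

**Lemma 2.**

*(i) $\mathcal D$ is consistent if and only if $R_0\mathcal D\ker X_-=\{0\}$ and $\operatorname{im}(Y_--CX_--DU_-)\subseteq\operatorname{im}F$. In that case $\ker X_-\subseteq\mathcal J^*(\mathcal D)$.*

*(ii) $\mathcal J^*(\mathcal D)\not\subseteq\ker X_-$ if and only if $\mathcal D$ has a mode.*

*Proof.* (i) The equation $MAX_-=R_0\mathcal D$ is solvable exactly when $\ker X_-\subseteq\ker R_0\mathcal D$ and $\operatorname{im}R_0\mathcal D\subseteq\operatorname{im}M$. By the choice of $[M\ N]$, we have $Ny\in\operatorname{im}M$ exactly when $y\in\operatorname{im}F$. For consistent data, $\ker X_-$ satisfies (1).

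(ii) For a mode, $\operatorname{im}V$ satisfies (1). Conversely, take $V_0$ with columns in $\mathcal J^*(\mathcal D)$ such that $X_-V_0$ is a basis of $X_-\mathcal J^*(\mathcal D)$. By (1), equation (2) holds for $V_0$ and a square $\Lambda_0$. Restrict it to an invariant subspace of $\Lambda_0$ of dimension one or two. ∎

In particular, informative data produced by the system have $\mathcal J^*(\mathcal D)=\ker X_-$. For consistent noise-free data ($E=0$, $F=0$), the substitution $\mu=U_-V-W$ turns (2) into
$$X_+V-X_-V\Lambda=B\mu,\qquad Y_-V=D\mu.\tag{3}$$

### B. Problem formulation

From now on, $\mathcal D$ is produced by the system. An *attack* is an invertible matrix $\Phi=\operatorname{blkdiag}(\Phi_-,\Phi_+,\Phi_U,\Phi_Y)$. It yields $\tilde{\mathcal D}=\Phi\mathcal D=\mathcal D+\Delta$.

**Definition 1.** An attack is *stealthy* if $\Delta$ vanishes on $\mathcal J^*(\mathcal D)$. It is *successful* if $\tilde{\mathcal D}$ is consistent and has a mode.

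The attacks of [11] are stealthy. Success is the goal of [11, Problem 1] together with consistency, without which $\tilde{\mathcal D}$ would be vacuously informative. By Lemmas 1 and 2, a successful attack destroys informativity. If $\operatorname{rank}X_-=n$, every attack that destroys informativity is successful.

**Problem 1.** Decide whether a successful attack exists, and construct one. Find the infimum $\varrho$ of $\|\Delta\|_{\rm F}$ over successful stealthy attacks, and the infimum $\varrho_{\rm all}$ over all successful attacks. Here $\inf\emptyset=\infty$.

Theorem 1 of [11] assumes $\dim Z\mathcal J^*(\mathcal D)<\operatorname{rank}Z$ for every $Z$. Informative PE data have $U_-\mathcal J^*(\mathcal D)=U_-\ker X_-=\mathbb R^m$, so they never meet this assumption.

The following assumptions are used only where stated. The second implies the first.

**Assumption 1.** The data are PE, or $\operatorname{im}D\subseteq\operatorname{im}F$.

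**Assumption 2.** $D=0$, and the noises are independent: $\operatorname{im}[E^\top\ F^\top]^\top=\operatorname{im}E\times\operatorname{im}F$.

The choice $M=I$, $N=0$ in [11, Theorem 2] corresponds to $E=0$, $F=I$. It satisfies Assumption 1 for every $D$.

## III. Attack design

### A. Construction of stealthy perturbations

Put $\mathcal R_Z=\operatorname{row}Z\cap\mathcal J^*(\mathcal D)^\perp$ and
$$\mathcal L=\{\Delta:\ \operatorname{row}\Delta_Z\subseteq\mathcal R_Z\ \text{for all }Z,\ \ \operatorname{im}(\Delta_{Y_-}-C\Delta_{X_-}-D\Delta_{U_-})\subseteq\operatorname{im}F\}.$$
We call $\Delta\in\mathcal L$ *regular* if $\operatorname{rank}(Z+\Delta_Z)=\operatorname{rank}Z$ for all $Z$. Equivalently, each $Z+\Delta_Z$ is injective on $\operatorname{row}Z$.

**Lemma 3.** *The perturbations of stealthy attacks with consistent $\tilde{\mathcal D}$ are exactly the regular elements of $\mathcal L$. Moreover,*
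$$\mathcal L=\mathcal L_1\oplus\dots\oplus\mathcal L_5,\qquad \mathcal L_i=\mathcal M(\mathcal C_i,\mathcal R_i),\tag{4}$$
*for the subspaces given in the proof. Under Assumption 1, the summands can be chosen mutually orthogonal.*

*Proof.* For such an attack, $\Delta_Z=(\Phi_Z-I)Z$ has rows in $\mathcal R_Z$. Lemma 2(i) gives $\Delta\in\mathcal L$, and ranks are preserved.

Conversely, let $\Delta\in\mathcal L$ be regular. Then $Z+\Delta_Z$ and $Z$ have the same row space, so they differ by an invertible left factor. Also, $\Delta$ vanishes on $\mathcal J^*(\mathcal D)\supseteq\ker X_-=\ker\tilde X_-$. Lemma 2(i) gives consistency.

The space $\mathcal R_{X_-}=\mathcal J^*(\mathcal D)^\perp$ contains every $\mathcal R_Z$. With $\ominus$ denoting the relative orthogonal complement, it is the direct sum of
$$\mathcal R_1=\mathcal R_{U_-}\cap\mathcal R_{Y_-},\qquad \mathcal R_2=\mathcal R_{U_-}\ominus\mathcal R_1,$$
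$$\mathcal R_3=\mathcal R_{Y_-}\ominus\mathcal R_1,\qquad \mathcal R_4=\mathcal R_{X_-}\ominus(\mathcal R_{U_-}+\mathcal R_{Y_-}).$$
Let $\mathcal C_1=\{(x,0,u,y):y-Cx-Du\in\operatorname{im}F\}$. Let $\mathcal C_2,\mathcal C_3,\mathcal C_4$ be its subspaces defined by $y=0$, by $u=0$, and by both, respectively. Finally, let $\mathcal R_5=\mathcal R_{X_+}$ and $\mathcal C_5=\{0\}\times\mathbb R^n\times\{0\}\times\{0\}$.

Each $\mathcal L_i$ lies in $\mathcal L$. Given $\Delta\in\mathcal L$, its $X_+$ block belongs to $\mathcal L_5$. Splitting the remaining rows along $\mathcal R_1,\dots,\mathcal R_4$ is a right multiplication by projections, so it preserves the constraint on the columns. This proves (4).

Only $\mathcal L_2$ and $\mathcal L_3$ can fail to be orthogonal. For PE data, $\mathcal R_{U_-}=\{0\}$, so $\mathcal L_2=\{0\}$. If $\operatorname{im}D\subseteq\operatorname{im}F$, the column constraint does not involve $\Delta_{U_-}$. In that case, run the construction with $\mathcal R_{U_-}$ replaced by $\{0\}$, and then take the $U_-$ block as $\mathcal L_2$. ∎

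Under Assumption 1 we always use the orthogonal decomposition. We abbreviate $\Pi_i=\Pi_{\mathcal R_i}$.

### B. Attack design and its exact feasibility

A *target* is a real triple $(\lambda,x_*,u_*)$ with $Cx_*+Du_*=0$ and $x_*\notin X_-\mathcal J^*(\mathcal D)$. An attack *injects* it if $x_*\in\operatorname{im}\tilde X_-$ and
$$\tilde Ax_*+Bu_*=\lambda x_*\quad\text{for some }\tilde A\in\Sigma(\tilde{\mathcal D}).$$
The eigenpairs of [11] are the targets with $u_*=0$. Define the affine set
$$\mathcal T=\{h\in\mathbb R^d:\ h_{X_-}=x_*,\ R_0h=M(\lambda x_*-Bu_*)\}.$$

**Algorithm 1.** For each of the 32 subsets $\mathcal I\subseteq\{1,\dots,5\}$:

1. Compute the affine space $\mathcal A_{\mathcal I}$ of all $v\in\mathbb R^T$, $c_i\in\mathcal C_i$ ($i\in\mathcal I$) and $\Gamma_i\in\mathcal L_i$ ($1\le i\le5$) such that
$$\Pi_iv=0\ \ (i\notin\mathcal I),\qquad \mathcal Dv+\sum_{i\in\mathcal I}c_i\in\mathcal T.$$
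Skip $\mathcal I$ if this space is empty.
2. Draw a point of $\mathcal A_{\mathcal I}$ from a distribution with a density. Skip $\mathcal I$ if $\Pi_iv=0$ for some $i\in\mathcal I$.
3. Set
$$\Delta=\sum_{i=1}^5\Gamma_i+\sum_{i\in\mathcal I}\frac{(c_i-\Gamma_iv)(\Pi_iv)^\top}{\|\Pi_iv\|^2}.$$
If $\Delta$ is regular, return $v$ and $\tilde{\mathcal D}=\mathcal D+\Delta$.

Our first main result places no condition on the data or on $B,C,D,E,F$.

**Theorem 1.** *If some stealthy attack injects the target, Algorithm 1 returns an output with probability one. Otherwise it never does. Every output comes from a stealthy attack and satisfies the following:*

*(i) $\mathcal J^*(\mathcal D)\oplus\operatorname{span}\{v\}\subseteq\mathcal J^*(\tilde{\mathcal D})$ and $\tilde X_-v=x_*$.*

*(ii) $\Sigma(\tilde{\mathcal D})$ is nonempty and contains a model $\tilde A$ with $\tilde Ax_*+Bu_*=\lambda x_*$.*

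*(iii) $\tilde{\mathcal D}$ is not informative.*

*Proof.* An output has a regular $\Delta\in\mathcal L$. By Lemma 3, it comes from a stealthy attack and is consistent. Since $\Gamma_iv=0$ for $i\notin\mathcal I$, we have $\Delta v=\sum_{i\in\mathcal I}c_i$. Hence $\tilde{\mathcal D}v\in\mathcal T$.

(i) The pair $(v,\lambda)$ solves (2) for $\tilde{\mathcal D}$ with $W=u_*$. The space $\mathcal J^*(\mathcal D)$ still satisfies (1), because the data are unchanged on it. If $v$ belonged to it, then $x_*=X_-v\in X_-\mathcal J^*(\mathcal D)$, which is excluded.

(ii) We use the model correction of [2], [11]. For $A_0\in\Sigma(\tilde{\mathcal D})$, the vector $r=\lambda x_*-Bu_*-A_0x_*$ lies in $\ker M$. Take $\tilde A=A_0+rx_*^\top/\|x_*\|^2$.

(iii) For $\tilde A$, the input $u_k=\lambda^ku_*$ gives zero output from the state $x_*\ne0$.

Thus every output injects the target. Conversely, suppose that a stealthy attack injects it, and write its perturbation as $\sum_i\Delta_i$ according to (4). Choose $v$ with $\tilde X_-v=x_*$. Then $\tilde{\mathcal D}v\in\mathcal T$. Put $\mathcal I=\{i:\Pi_iv\ne0\}$, $c_i=\Delta_iv$ and $\Gamma_i=\Delta_i$. This is a point of $\mathcal A_{\mathcal I}$, and Step 3 reproduces the given perturbation there.

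For each $Z$, choose a minor of $Z+\Delta_Z$ of order $\operatorname{rank}Z$ that is nonzero at this point. Multiply the four minors by a sufficiently high power of $\prod_{i\in\mathcal I}\|\Pi_iv\|^2$. The result is a nonzero polynomial on $\mathcal A_{\mathcal I}$. Steps 2 and 3 succeed outside its zero set, which has measure zero. ∎

### C. Subspace analysis without feedthrough

In this subsection, Assumption 2 holds. Put
$$\mathcal B=\operatorname{im}B+\operatorname{im}E,\quad \mathcal K=C^{-1}\operatorname{im}F,\quad \mathcal S=X_+\ker X_-,\quad \mathcal N=X_-\ker Y_-.$$
Now $\ker M=\operatorname{im}E$ and $NF=0$. Consistency therefore reads
$$(X_+-BU_-)\ker X_-\subseteq\operatorname{im}E,\qquad \operatorname{im}(Y_--CX_-)\subseteq\operatorname{im}F.\tag{5}$$
For consistent data, (2) reads
$$CX_-V=0,\qquad \operatorname{im}(X_+V-X_-V\Lambda)\subseteq\mathcal B.\tag{6}$$
By (5), $\mathcal S\subseteq\mathcal B$ and $\mathcal N\subseteq\mathcal K$. If $\tilde{\mathcal D}$ is consistent, then likewise
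$$\Phi_+\mathcal S\subseteq\mathcal B,\qquad \Phi_-\mathcal N\subseteq\mathcal K.\tag{7}$$

We first show that stealthiness costs the attacker nothing.

**Proposition 1.** *Under Assumption 2, informative data satisfy $\varrho=\varrho_{\rm all}$.*

*Proof.* Let $\Phi$ be successful, and put $\Pi=\Pi_{\mathcal B^\perp}$. Consider the affine set of matrices $\Phi_+'$ that satisfy $\Pi\Phi_+'=\Pi\Phi_+$ and fix $\mathcal S$ pointwise. By (7), it contains $I+\Pi(\Phi_+-I)$.

This set also contains an invertible matrix. Indeed, compose $\Phi_+$ with an automorphism that fixes $\mathcal B^\perp$ pointwise, preserves $\mathcal B$, and sends $\Phi_+s$ to $s$ for all $s\in\mathcal S$. Invertible matrices are therefore dense in the set. So we can choose an invertible $\Phi_+'$ in it with $(\Phi_+'-I)X_+$ arbitrarily close to $\Pi\Delta_{X_+}$.

Construct $\Phi_Y'$ in the same way, with $\operatorname{im}F$ and $Y_-\ker X_-$ in place of $\mathcal B$ and $\mathcal S$. The attack $(\Phi_-,\Phi_+',I,\Phi_Y')$ leaves the data unchanged on $\ker X_-=\mathcal J^*(\mathcal D)$. It satisfies (5), and by (6) it has the same modes as $\Phi$. Its cost tends to a value at most $\|\Delta\|_{\rm F}$. ∎

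**Theorem 2.** *Let Assumption 2 hold, let $\mathcal D$ be informative, and let $\operatorname{rank}X_-=n$. A successful attack exists if and only if $\ker C\neq\{0\}$ and at least one of the following holds:*

*(a) $\ker C\not\subseteq\mathcal B$.*

*(b) $\mathcal S\ne\mathcal B$.*

*(c) $\mathcal N\ne\mathcal K$.*

*(d) Some $v$ satisfies $0\ne X_-v\in\mathcal K$ and $X_+v\in\mathcal B$.*

*The attack can then be chosen stealthy. In cases (a) and (b), a rank-one change of $X_+$ alone suffices. For noise-free PE data, the criterion reduces to $\ker C\not\subseteq\operatorname{im}B$.*

*Proof.* *Necessity.* By (6), success requires $\ker C\ne\{0\}$. Suppose that (a)–(c) fail and $\Phi$ is successful. By (7), $\Phi_+\mathcal B=\mathcal B$ and $\Phi_-\mathcal K=\mathcal K$. A mode of $\tilde{\mathcal D}$ has $\operatorname{im}\tilde X_-V\subseteq\ker C\subseteq\mathcal B\cap\mathcal K$, so (6) gives $\operatorname{im}\tilde X_+V\subseteq\mathcal B$. Any column $v$ of $V$ with $X_-v\ne0$ then satisfies (d).

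*Cases (a) and (b).* In case (a), take $z=x_*\in\ker C\setminus\mathcal B$ and $\lambda=1$. In case (b), take $x_*\in\ker C\setminus\{0\}$, $z\in\mathcal B\setminus\mathcal S$ and $\lambda=0$. Write $x_*=X_-v$. Then $X_+v\notin\mathcal B$, since otherwise $(v,0)$ would be a mode of $\mathcal D$.

Neither $X_+v$ nor $z$ lies in $\mathcal S$. Hence there is $\xi\perp\mathcal S$ with $\xi^\top X_+v=1$ and $\xi^\top z\ne0$. As in [11, Lemma 2], the matrix $\Phi_+=I+(z-X_+v)\xi^\top$ is invertible, fixes $\mathcal S$ pointwise and maps $X_+v$ to $z$. Thus (5) is preserved, and $(v,\lambda)$ becomes a mode.

*Cases (c) and (d).* We may assume that (a) fails, so $\mathcal B\ne\{0\}$. For $A\in\Sigma(\mathcal D)$, we have $\operatorname{im}(X_+-AX_-)\subseteq\mathcal B$ and $\dim A^{-1}\mathcal B\ge\dim\mathcal B$. So some $v$ has $x:=X_-v\ne0$ and $X_+v\in\mathcal B$. In case (d), take the $v$ given there.

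In both cases, $\dim(\mathcal N+\operatorname{span}\{x\})\le\dim\mathcal K$. Choose an invertible $\Phi_-$ that maps $\mathcal N$ into $\mathcal K$ and $x$ into $\ker C$. Put $\Pi=\Pi_{(\operatorname{im}F)^\perp}$. The map $Y_-w\mapsto\Pi C\Phi_-X_-w$ is well defined on $\operatorname{im}Y_-$. Its image is $\Pi\operatorname{im}C$, which is also the image of $\Pi$ restricted to $\operatorname{im}Y_-$.

Two linear maps with the same domain and image differ by an automorphism of the domain. So there is an invertible $\Phi_Y$ with $\Pi\Phi_YY_-=\Pi C\Phi_-X_-$. The attack $(\Phi_-,I,I,\Phi_Y)$ satisfies (5) and has the mode $(v,0)$. Proposition 1 supplies a stealthy one.

Finally, noise-free PE data have $\mathcal S=\operatorname{im}B=\mathcal B$ and $\mathcal N=\ker C=\mathcal K$, while (d) would give a mode of $\mathcal D$. ∎

## IV. Minimum norm attacks

### A. Exact value and its computation

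Rank-two perturbations are classical in real distance problems [7], [12]. Here, however, truncating an attack to low rank can destroy its invertibility. The next lemma restores invertibility with a bounded increase in rank and an arbitrarily small increase in norm. The rank-raising step is in the spirit of [13].

**Lemma 4.** *Let $\Delta\in\mathcal L$ be regular, $V\in\mathbb R^{T\times2}$ and $\epsilon>0$. There is a regular $\Delta'=\sum_i\Delta_i'$ with $\Delta_i'\in\mathcal L_i$, $\operatorname{rank}\Delta_i'\le42$ and $\Delta'V=\Delta V$. Under Assumption 1, it can be chosen with $\|\Delta'\|_{\rm F}\le\|\Delta\|_{\rm F}+\epsilon$.*

*Proof.* Write $\Delta=\sum_i\Delta_i$ as in (4). Put $\Delta_i^0=\Delta_i\Pi_{\operatorname{im}(\Pi_iV)}$ and $\Delta^0=\sum_i\Delta_i^0$. Then $\Delta_i^0\in\mathcal L_i$ has rank at most two, and $\Delta_i^0V=\Delta_iV$. Under Assumption 1, orthogonality gives $\|\Delta^0\|_{\rm F}\le\|\Delta\|_{\rm F}$.

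Let $\mathcal R_i'=\mathcal R_i\cap(\operatorname{im}V)^\perp$, and fix $Z$. For a tuple $\Gamma$ with entries $\Gamma_i\in\mathcal M(\mathcal C_i,\mathcal R_i')$, let $G(\Gamma)$ be the restriction of $Z+(\Delta^0+\sum_i\Gamma_i)_Z$ to $\operatorname{row}Z$. Call $\Gamma$ *good* if $G(\Gamma)$ is injective. The tuple $(\Delta_i-\Delta_i^0)_i$ is good. Also, $G(0)$ has nullity at most $\operatorname{rank}\Delta^0\le10$.

Take a good $\Gamma$ and an index $j$. The tuple $t\Gamma$ is good for all but finitely many $t$. Choose such a $t$ so small that replacing the $j$th entry of $t\Gamma$ by zero leaves nullity at most 10. We now rebuild this entry from zero.

Suppose that the current map $G$ is not injective. It becomes injective on adding the $Z$ block of some element of $\mathcal M(\mathcal C_j,\mathcal R_j')$, namely the one that restores $t\Gamma_j$. Hence some $c\in\mathcal C_j$ has $c_Z\notin\operatorname{im}G$, and some $r\in\mathcal R_j'$ is not orthogonal to $\ker G$. Adding $cr^\top$ replaces the kernel by $\ker G\cap r^\perp$, which lowers the nullity by one.

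After at most 10 steps, the tuple is good again. Doing this for $j=1,\dots,5$ gives a good tuple $\Gamma^Z$ whose entries have rank at most 10.

Finally, set $\Delta_i'=\Delta_i^0+\sum_Zt_Z\Gamma_i^Z$. For each $Z$, injectivity holds at a coordinate vector in the space of the four parameters $t_Z$. It therefore holds outside a proper algebraic subset. Choose the parameters outside these four subsets and close to zero. ∎

We also need the following result of Grigoriev and Pasechnik.

**Lemma 5** ([14, Theorem 1.2]). *Let $f$ be a rational polynomial of bounded degree in a bounded number $k$ of variables. Let $Q_1,\dots,Q_k$ be rational polynomials of degree at most two in any number of variables. In time polynomial in the input size, one can decide whether $f(Q_1,\dots,Q_k)$ has a real zero. If it does, one can compute a real univariate representation of a zero within the same bound.*

To state the second main result, choose $K$ with $\ker K=\operatorname{im}[(MB)^\top\ D^\top]^\top$. Define constant matrices $H_0,H_1$ by requiring, for every $\mathcal D$,
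$$H_0\mathcal D=K\begin{bmatrix}R_0\mathcal D\\ CX_-\end{bmatrix},\qquad H_1\mathcal D=K\begin{bmatrix}MX_-\\0\end{bmatrix}.$$
Equation (2) is solvable for $W$ exactly when $H_0\mathcal DV=H_1\mathcal DV\Lambda$. For a pair $(V,\Lambda)$, put
$$J=I_2\otimes H_0-\Lambda^\top\otimes H_1,\qquad e=J\operatorname{vec}(\mathcal DV),$$
$$\mathcal G=J\Big(\sum_{i=1}^5(V^\top\Pi_iV)\otimes\Pi_{\mathcal C_i}\Big)J^\top.$$
Call $(V,\Lambda)$ *feasible* if $X_-V\ne0$ and the linear equation
$$J\operatorname{vec}(\Delta V)=-e\tag{8}$$
has a regular solution $\Delta\in\mathcal L$.

**Theorem 3.** *Let $\mathcal D$ be informative. In (ii) and (iii), let the data and $B,C,D,E,F$ be rational.*

*(i) Under Assumption 1, $\varrho^2=\inf\{e^\top\mathcal G^\dagger e:\ (V,\Lambda)\text{ feasible}\}$.*

*(ii) With no further assumption, one can decide in polynomial time whether a successful stealthy attack exists and, if so, compute the perturbation of one.*

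*(iii) Under Assumption 1, given a rational $\gamma$, one can decide in polynomial time whether $\varrho^2<\gamma$ and, if so, compute such a perturbation with $\|\Delta\|_{\rm F}^2<\gamma$. A finite $\varrho$ can be computed within $2^{-\ell}$ in time polynomial in $\ell$ and the input size.*

*Under Assumption 2, these statements also hold for all successful attacks and $\varrho_{\rm all}$.*

*Proof.* By Lemma 3, the successful stealthy attacks correspond to the regular solutions of (8), taken over all pairs with $X_-V\ne0$.

(i) The orthogonal projector onto $\operatorname{vec}\mathcal L$ is $\sum_i\Pi_i\otimes\Pi_{\mathcal C_i}$, and $\operatorname{vec}(\Delta V)=(V^\top\otimes I_d)\operatorname{vec}\Delta$. So the least squared norm of a solution of (8) in $\mathcal L$ is $e^\top\mathcal G^\dagger e$. For a feasible pair, the regular solutions form a nonempty Zariski-open subset of the affine solution set. They are therefore dense in it.

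(ii) and (iii). Choose $M,N,K$ rational. Rational bases of all $\mathcal C_i$ and $\mathcal R_i$ are computable in polynomial time. By Lemma 4, it suffices to search over $\Delta=ab^\top$, where $a$ and $b$ each have five groups of 42 columns. The $i$th groups lie in $\mathcal C_i$ and $\mathcal R_i$, respectively. The unknowns are $V$, $\Lambda$ and the coordinates of these columns.

We express regularity through the positive semidefinite matrices of order 210
$$\Omega_Z=(I+b^\top Z^\dagger a_Z)^\top(I+b^\top Z^\dagger a_Z)+a_Z^\top(I-ZZ^\dagger)a_Z.$$
Suppose that $0\ne w\in\operatorname{row}Z$ and $(Z+a_Zb^\top)w=0$. Then $y=b^\top w$ is nonzero, $a_Zy\in\operatorname{im}Z$, and $w=-Z^\dagger a_Zy$. Hence $\Omega_Zy=0$. Conversely, a nonzero $y\in\ker\Omega_Z$ gives such a vector $w=-Z^\dagger a_Zy$. So $\Delta$ is regular exactly when every $\det\Omega_Z$ is positive.

A successful stealthy attack therefore exists exactly when the system
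$$\|H_0(\mathcal DV+ab^\top V)-H_1(\mathcal DV+ab^\top V)\Lambda\|_{\rm F}^2=0,$$
$$\|X_-V\|_{\rm F}^2>0,\qquad \det\Omega_Z>0\ \text{ for all }Z$$
is solvable. Under Assumption 1, $\varrho^2<\gamma$ holds exactly when it is solvable together with $\gamma-\operatorname{tr}(a^\top a\,b^\top b)>0$.

Each left-hand side is a polynomial of bounded degree in a bounded number of functions of degree at most two in the unknowns. These functions are:

- the entries of $\Lambda$, $b^\top V$, $a^\top a$, $b^\top b$ and $V^\top X_-^\top X_-V$;
- the entries of $b^\top Z^\dagger a_Z$ and $a_Z^\top(I-ZZ^\dagger)a_Z$;
- the inner products among the columns of $H_j\mathcal DV$ and $H_ja$, for $j=0,1$.

Replace each inequality $\varphi>0$ by $s^2\varphi-1=0$ with a new scalar $s$, and sum the squares of all equations. Lemma 5 now applies.

The solution computed in (ii) has a representation of polynomial size, so its norm is at most exponential in a polynomial of the input size. Doubling and bisection on $\gamma$ then approximate $\varrho$. The last assertion follows from Proposition 1. ∎

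In (i), regularity is automatic for perturbations whose norm is below every nonzero singular value of the four data matrices. The exponent in (ii) and (iii) is independent of $n,m,p,T$ but very large, so those parts are complexity statements rather than practical algorithms.

### B. Hardness without Assumption 1

**Theorem 4.** *For rational informative data, deciding whether $\varrho^2<\gamma$ is NP-hard, and so is deciding whether $\varrho_{\rm all}^2<\gamma$. This holds for a single noise-free trajectory with $X_-$ square and invertible.*

Diagonal real perturbations are a known source of hardness [15]; see also [10]. We use the feedthrough to force every cheap attack to act almost diagonally.

*Proof.* We reduce from Partition [16]: given positive integers $\alpha_1,\dots,\alpha_k$, is $\alpha^\top s=0$ for some $s\in\{\pm1\}^k$? Put $q=2k$, $g=(3\sum_i\alpha_i)^{-2}$ and $\gamma=2q+g$. Define
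$$\mathcal P=\{(\xi,\eta):\ \xi=(z_0\mathbf 1,z),\ \eta=(z,z_0\mathbf 1),\ z_0\in\mathbb R,\ z\in\mathbb R^k,\ \alpha^\top z=0\}.$$
The map $(\xi,\eta)\mapsto2\xi+\eta$ is injective on $\mathcal P$. Let $L_2$ be the orthogonal projector onto the orthogonal complement of its image. Let $L_1$ be a rational matrix with $L_1(2\xi+\eta)=\xi$ on $\mathcal P$. Both are computable in polynomial time.

Let $\epsilon=cg/q^3$ for a sufficiently small absolute rational constant $c>0$, and put $\Theta=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^q)$. A large integer $\tau$ of polynomial bit length is fixed below.

*The instance.* Let $n=T=5q$. For $t=1,\dots,5$, let $S_t\in\mathbb R^{q\times T}$ select the coordinates $t,t+5,t+10,\dots$. Split the state into blocks $x^1,\dots,x^5\in\mathbb R^q$ and the input into $u^1\in\mathbb R^q$, $u^2\in\mathbb R^{2q}$. The outputs are
$$y^1=\Theta^2x^1+\tau u^1,\qquad y^2=(x^2,x^4,x^5).$$
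Blocks 1 and 3 of $Bu$ together equal $u^2$. Blocks 2, 4 and 5 are $\tau^2\Theta L_1\Theta^{-1}u^1$, $0$ and $\tau^2L_2\Theta^{-1}u^1$. The data are $x_T=0$ and
$$U_-^1=S_1+\Theta^2S_3,\quad U_-^2=0,\quad X_-^1=\Theta^{-2}(2S_1-\tau U_-^1),\quad X_-^t=\tau S_t\ \ (t\ge2).$$
Then $Y_-^1=2S_1$, and $X_+^t=\tau S_{t-1}$ for $t\ge2$. For $\tau>2$, the matrix $X_-$ is invertible. So the data are a trajectory of $A_{\rm true}=(X_+-BU_-)X_-^{-1}$.

Apply (3) to consistent attacked data, and put $\nu=\tau\Theta^{-1}\mu^1$. The $y^2$ rows remove $\Lambda$ from state blocks 2, 4 and 5. Blocks 1 and 3 can always be matched by $\mu^2$. Hence a mode exists exactly when some $v\ne0$ and $\nu\in\mathbb R^q$ satisfy
$$\begin{gathered}\tilde X_-^tv=0\ \ (t=2,4,5),\qquad \tilde Y_-^1v=\Theta\nu,\\ \tilde X_+^2v=\tau\Theta L_1\nu,\qquad \tilde X_+^4v=0,\qquad \tilde X_+^5v=\tau L_2\nu.\end{gathered}\tag{9}$$

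*A partition gives a cheap attack.* Let $\alpha^\top s=0$ and $\Xi=\operatorname{diag}(s,s)$. Add $\Xi S_1$ to $Y_-^1$, add $\tau^{-1}\Xi U_-^1$ to $U_-^1$, and add $-\Xi S_3$ to $X_-^1$. These are invertible row operations, and they preserve the output equation. Their squared cost is at most $2q+2q/\tau^2$, which is below $\gamma$ when $\tau^2>2q/g$. With $\xi=(\mathbf 1,s)$, we have $(\xi,\Xi\xi)\in\mathcal P$. So $v=S_1^\top\Theta\xi$ and $\nu=2\xi+\Xi\xi$ solve (9).

*A cheap attack is almost diagonal.* Take any successful attack with $\|\Delta\|_{\rm F}^2<\gamma\le3q$. Put
$$H=\Delta_{Y_-^1}S_1^\top,\qquad P=\Delta_{X_-^1}S_1^\top,\qquad Q=\Delta_{X_-^1}S_3^\top.$$
Attacks preserve row spaces. Hence $\Delta_{Y_-^1}S_3^\top=0$, and $\tau\Delta_{U_-^1}=GU_-^1$ for some $G$. Consistency gives $\Delta_{Y_-^1}=\Theta^2\Delta_{X_-^1}+GU_-^1$. Multiplying by $S_1^\top$ and $S_3^\top$ yields $H=\Theta^2P+G$ and $0=\Theta^2Q+G\Theta^2$. Thus $\hat H=\Theta^{-1}H\Theta$ has entries
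$$\hat H_{ij}=\epsilon^{j-i}H_{ij}=\epsilon^{i+j}P_{ij}-\epsilon^{i-j}Q_{ij}.$$
Let $\delta$ be its diagonal. Use the first expression for $j>i$, the second for $j<i$, and both for $j=i$. Since $\|H\|_{\rm F}^2+\|P\|_{\rm F}^2+\|Q\|_{\rm F}^2<\gamma$, we obtain
$$\|\hat H-\operatorname{diag}\delta\|_{\rm F}\le3\epsilon\sqrt q,\qquad \|\delta\|^2\le\tfrac12(1+\epsilon^4)\gamma\le q+g.\tag{10}$$

*Its mode nearly lies in $\mathcal P$.* Normalize $\|v\|=1$ in (9). Write $\approx$ for equality up to an error $\kappa/\tau$, where $\kappa$ has polynomial bit length and depends neither on $\tau$ nor on the attack. From (9),
$$S_tv\approx0\ \ (t\ge2),\qquad L_2\nu\approx0,\qquad S_1v\approx\Theta L_1\nu.$$
Write $(I-L_2)\nu=2\xi+\eta$ with $(\xi,\eta)\in\mathcal P$. Then $v\approx S_1^\top\Theta\xi$, and $\tilde Y_-^1v=\Theta\nu$ gives $\hat H\xi\approx\eta$. Choose $\tau\ge2\kappa/\epsilon$ in addition to the earlier bounds. Then $\|\xi\|\ge1/2$, and (10) yields
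$$\|\eta-\operatorname{diag}(\delta)\xi\|\le4\epsilon\sqrt q\,\|\xi\|.\tag{11}$$

*Rounding.* The first $k$ rows of (11) give $\|z\|\le\|\delta\||z_0|+4\epsilon\sqrt q\|\xi\|$. Hence $\|\xi\|=O(\sqrt q)|z_0|$, and we may rescale to $z_0=1$. For $i\le k$, (11) now gives
$$z_i=\delta_i+O(q^2\epsilon),\qquad \delta_i\delta_{k+i}=1+O(q^2\epsilon).\tag{12}$$
By (10) and (12),
$$\sum_{i\le k}(\delta_i-\delta_{k+i})^2=\|\delta\|^2-2\sum_{i\le k}\delta_i\delta_{k+i}\le g+O(q^3\epsilon)\le2g.$$
Moreover,
$$\big||\delta_i|-1\big|=\frac{|\delta_i^2-1|}{|\delta_i|+1}\le|\delta_i-\delta_{k+i}|+|\delta_i\delta_{k+i}-1|.$$
So $s_i=\operatorname{sign}\delta_i$ satisfies $|z_i-s_i|\le2\sqrt g$. It follows that $|\alpha^\top s|=|\alpha^\top(s-z)|\le2/3$. Since $\alpha^\top s$ is an integer, it is zero.

Finally, (12) excludes $\Delta=0$. So $\mathcal D$ has no mode and is informative by Lemma 1. Then $\mathcal J^*(\mathcal D)=\{0\}$, every attack is stealthy, and $\varrho=\varrho_{\rm all}$. ∎

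**Remark 1.** As in [11], stealthiness does not cover an operator who compares the overlapping columns of $\tilde X_-$ and $\tilde X_+$. Remark 1 of [11] suggests evading this check by altering only $U_-$ or $Y_-$. For informative noise-free PE data, this cannot succeed, and neither can any attack with $\Phi_+=\Phi_-$. Indeed, consistency on $\ker X_-$ forces $\Phi_+B=B\Phi_U$ and $\Phi_YD=D\Phi_U$. A solution $(V,\Lambda,\mu)$ of (3) for $\tilde{\mathcal D}$ then gives the solution $(V,\Lambda,\Phi_U^{-1}\mu)$ for $\mathcal D$.

## V. Numerical examples

The following noise-free examples can be checked by hand. Here $e_i$ is the $i$th standard basis vector.

**An empty model set.** Let $A_{\rm true}=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $B=0$ and $y=(e_1^\top x,u)$. Take $X_-=Y_-=I_2$ and $U_-=[0\ 1]$. Then $\mathcal J^*(\mathcal D)=\{0\}$, so [11, Theorem 1] applies.

In the notation of [11], choose $\tilde\lambda=1$, $v=\tilde x_0=e_2$, $\tilde u_0=2$ and $\xi_{Y_-}=(1,1)^\top$. The second row of $\tilde Y_-$ becomes $[1\ 2]$, whereas $\tilde U_-=[0\ 2]$. No model explains these data. The same eigenpair is injected consistently by $\Phi_+=A_{\rm true}$ alone, so Algorithm 1 succeeds with probability one.

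**Informative data with $\varrho=0$.** Take a PE trajectory of the three-state system with $A_{\rm true}=e_1e_2^\top+e_2e_3^\top$, $B=e_3$, $C=e_1^\top$ and $D=0$. The data are informative. The lower bound of [11, Theorem 2], which concerns only the attacks constructed there, is positive.

The stealthy attack $\Phi_+=I+\epsilon e_1e_2^\top$ produces $\tilde A=A_{\rm true}+\epsilon e_1e_3^\top$. It injects $\lambda=-1/\epsilon$, $x_*=(0,\epsilon,-1)^\top$, $u_*=1/\epsilon$. Letting $\epsilon\to0$ gives $\varrho=0$. That lower bound therefore does not certify robustness of informativity.

**Complex modes are needed.** Let $B=0$, $D=0$, $C=e_1^\top$, $x_0=(1,1,0)^\top$, $T=3$ and
$$A_{\rm true}=\begin{bmatrix}1&\epsilon&0\\0&0&1\\0&-1&0\end{bmatrix},\qquad\epsilon>0.$$
An attack on $X_+$ that removes the entry $\epsilon$ makes the eigenvalues $\pm\mathrm i$ unobservable. It costs $\sqrt2\,\epsilon$.

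A real mode would require $\Phi_+A_{\rm true}x=\lambda\Phi_-x$ for some nonzero $x\in\ker C$. But $A_{\rm true}x$ is nonzero and orthogonal to $x$, so one of $\|\Phi_\pm-I\|_2$ must exceed $1/2$. Since $X_-$ and $X_+$ remain invertible at $\epsilon=0$, the cost stays bounded away from zero. Restricting the search to real modes can thus lose an unbounded factor.

## VI. Conclusion

We have turned the sufficient condition of [11] into an exact test for stealthy injection of a real eigenpair, with a nonempty attacked model set. For rational data, the infimal norm of a successful stealthy attack is computable in polynomial time under Assumption 1 and is NP-hard to compute in general. Under Assumption 2, stealthy attacks achieve the same infimum as arbitrary ones. Outside Assumption 2, the feasibility of attacks that are not stealthy remains open, as does the complexity of $\varrho_{\rm all}$ for PE data.
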